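# Permanent Worst-Case Safety Filtering of Strict-Feedback Nonlinear Systems with an Unknown Delay, with Application in Vehicle Following

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the safety filter of Zhao and Wang for a strict-feedback nonlinear plant driven through a nonlinear actuator and an unknown delay. The filter enforces a predicted barrier condition for every delay in a known interval, and it is removed once the delay is identified exactly. We ask whether it can stay on forever, so that safety never depends on the estimate. For regulation to an equilibrium, the answer is decided by the largest *real* zero $\lambda^*$ of the characteristic functions of the linearized predictor loops with mismatched delay. We show that: 1) local exponential stabilization through the filter is possible if and only if $\lambda^*<0$, and $|\lambda^*|$ is then the supremal decay rate; 2) a finite-dimensional linear compensator attains every smaller rate and tolerates small estimation errors, globally if the post-delay subsystem is linear; 3) the same criterion is exact for global exponential stabilization if the actuator has order one and the plant is Lipschitz and asymptotically linear, with real nonpositive limiting poles no faster than the barrier gains. In the last case the global design uses an exact estimate, and errors are tolerated semiglobally. The vehicle model of Zhao and Wang satisfies the criterion at every cruising speed.

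**Keywords:** delay-adaptive control, safety filter, predictor feedback, strict-feedback nonlinear systems, vehicle following

## 1. Introduction

A vehicle in a platoon has to keep its distance although its drive responds after a poorly known delay. Zhao and Wang [1] treat this task in two phases. First, a filter raises the input until a barrier condition holds for every candidate delay. Then the delay is identified exactly and the filter is removed. From that moment, their safety proof relies on the estimate being exact, while their simulation reports small residual errors.

Keeping the filter on would make safety independent of the estimate. It is not clear that stability survives. The target lies on the boundary of the safe set, so the constraints of all the wrong delays shape the dynamics arbitrarily close to it.

### 1.1 Safe control under delays

Predictors were combined with control barrier functions (CBFs) for known delays in [3], [4]. Delay uncertainty has been handled by robust margins in the barrier condition [5], [6], which [5] reduces online. The design in [1] builds on nonovershooting backstepping [2] and obtains convergence to the boundary through exact finite-time identification. It was extended in [7] to linear plants with unknown coefficients. To our knowledge, these works do not determine when the worst-case delay constraint is compatible with stability.

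### 1.2 Stability of safety filters

Choi et al. [8] show that a CBF filter can make internal states diverge, and relate this to stabilization by nonnegative inputs. For linear plants with one affine constraint, [9] gives conditions for global exponential stability with a Hurwitz active mode, and [10] describes planar regions of attraction. These results are finite-dimensional and concern one constraint.

We borrow three classical ideas. Real eigenvalues obstruct control by one-signed inputs [11]. A polynomial that is positive on the nonnegative real axis has a multiple with nonnegative coefficients [12]; a counterpart for impulse responses is given in [13]. Finally, anti-windup compensators are driven by the difference between the applied and requested inputs [14].

### 1.3 Contributions

1) In contrast with [1], [7], the filter is never removed. We give a necessary and sufficient condition for local exponential stabilization under this restriction, and the optimal rate (Theorems 1 and 2). Safety holds for any estimate while the solution exists. Convergence needs only a sufficiently accurate one.

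2) Compared with [8]–[10], we treat a delay system with a continuum of constraints, and the active modes need not be stable. Their nonreal zeros play no role.

3) For a class of asymptotically linear Lipschitz plants with a first-order actuator, the criterion at the origin also decides global exponential stabilizability (Theorem 3). The linearizations at the other equilibria need not satisfy it.

4) The criterion holds for integrator chains with any gains and any delay interval. For a first-order plant with pole $p>0$ and a delay $D$ at least twice its lower bound, it can be met exactly when $pD<4\ln2$.

### 1.4 Organization

Section 2 states the problem. Section 3 derives the limitation caused by the filter, and Section 4 gives the matching design. Section 5 treats vehicle following, and Section 6 concludes.

### 1.5 Notation

- $\partial$ is the time derivative, $*$ is convolution on $[0,\infty)$, and $[x]_+=\max\{x,0\}$.
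- $e_1=[1,0,\dots,0]$, $B=[0,\dots,0,1]^T$, and $\mathbf e(\lambda)=[1,\lambda,\dots,\lambda^{n-1}]^T$.
- For a scalar function $\phi$, we write $\boldsymbol\phi=[\phi,\dots,\phi^{(n-1)}]^T$.
- $z[t]$ is the segment $\theta\mapsto z(t+\theta)$ on $[-\overline D,0]$. Segments have the norm $\|\phi\|=\max_{0\le j<N}\sup|\phi^{(j)}|$.
- $C$ denotes positive constants that may change from line to line. They do not depend on time or on the initial state.

## 2. Problem Formulation

The plant of [1] is
$$
\begin{aligned}
\dot y_i&=y_{i+1}+\psi_i(y_1,\dots,y_i),\quad i<n, &\dot y_n&=\psi_n(Y)+bx_1(t-D),\\
\dot x_j&=x_{j+1}+\varphi_j(x_1,\dots,x_j),\quad j<m, &\dot x_m&=\varphi_m(X)+U,
\end{aligned}\tag{1}
$$
with $b\ne0$ and $n,m\ge1$. Put $N=n+m$. Safety means $y_1(t)\ge s(t)$ for a given target $s$.

**Assumption 1.** The functions $\psi_i,\varphi_j,s$ are smooth, and $\psi_i(0)=\varphi_j(0)=0$. The delay lies in a known interval $D_0=[\underline D,\overline D]$ with $\underline D>0$.

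Let $v=bx_1$, $\xi=[y_1,\dots,y_1^{(n-1)}]^T$ and $\nu=[v,\dots,v^{(m-1)}]^T$. These global triangular changes of coordinates turn (1) into
$$
\dot\xi=f(\xi,v(t-D)),\qquad v^{(m)}=w,\qquad f(\xi,v)=[\xi_2,\dots,\xi_n,F(\xi)+v]^T. \tag{2}
$$
Here $F$ is smooth, $F(0)=0$, and $w$ equals $bU$ plus a known function of $X$. We use $w$ as the input. The initial history of $v$ is known and piecewise continuous. The size of the state is
$$
\Psi(t)=|\xi(t)|+|\nu(t)|+\sup_{[t-\overline D,t]}|v|.
$$

Choose barrier gains $k_1,\dots,k_N>0$, and put
$$
\chi(\lambda)=\prod_{i=1}^N(\lambda+k_i)=\sum_{j=0}^N\chi_j\lambda^j,\qquad \underline k=\min_ik_i.
$$
Define $\kappa$ by the identity $\chi(\partial)y_1=w+\kappa(\xi,\nu)$ along (2) with zero delay. For $d\in D_0$, the predictor $P_d(t)$ is the value at $\theta=d$ of the solution of
$$
\frac{dP}{d\theta}=f(P,v(t-d+\theta)),\qquad P(0)=\xi(t). \tag{3}
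$$
Let $W_d(t)=\chi(\partial)s(t+d)-\kappa(P_d(t),\nu(t))$. The filter of [1, Sec. 4.2] imposes
$$
S_d(t):=w(t)-W_d(t)\ge0\qquad\text{for all }d\in D_0, \tag{4}
$$
where $k_{n+1},\dots,k_N$ are the gains $c_1,\dots,c_{m-1},\bar c$ of [1]. A locally integrable input is *admissible* if the solution and the predictors exist and (4) holds almost everywhere.

**Remark 1.** The predictor in [1] is written as an integral equation, which can also be evaluated from stored past predictions. Our results concern the version (3), which restarts from the measured state as in [15]. The two agree for $d=D$.

Let $z(t)=y_1(t+D)-s(t+D)$, and define the barrier variables $z_1=z$ and $z_{j+1}=\dot z_j+k_jz_j$.

**Assumption 2.** We have $y_1\ge s$ on $[0,D]$, and $z_j(0)\ge0$ for $j=1,\dots,N$.

The initial conditions and the gain selection of [1] provide this assumption. We use it only for safety. Since $P_D(t)=\xi(t+D)$,
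$$
\dot z_N+k_Nz_N=\chi(\partial)z=S_D. \tag{5}
$$
Under (4), successive integration gives $z_N,\dots,z_1\ge0$. Thus every admissible input is safe.

Let $s\equiv0$. We call $\sigma<0$ an *achievable exponent* if there is a constant $C$ such that every sufficiently small initial state has an admissible input with
$$
\Psi(t)\le Ce^{\sigma t}\Psi(0),\qquad t\ge0.
$$
This input may be chosen with full knowledge of $D$.

**Control objective:** Determine when an achievable exponent exists, and find the infimum of such exponents. Approach it by a feedback that satisfies (4) at all times and uses only an estimate of $D$.

## 3. Limitation Imposed by the Filter

### 3.1 Mismatch functions

Let $A=\partial_\xi f(0,0)$, $a(\lambda)=\det(\lambda I-A)$ and $K=e_1\chi(A)$. Define
$$
\rho_d(\lambda)=Ke^{Ad}\mathbf e(\lambda),\qquad
H_{D,d}(\lambda)=\chi(\lambda)+\rho_d(\lambda)\big(e^{-\lambda D}-e^{-\lambda d}\big). \tag{6}
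$$
Let $q$ be the quotient of $\chi$ by $a$, which is monic of degree $m$. For $s\equiv0$, the linear part of $S_d$ is
$$
S_d^0=q(\partial)v+Ke^{Ad}\xi+\int_0^dKe^{A\theta}B\,v(t-\theta)\,d\theta. \tag{7}
$$
Put $q_d(\lambda)=q(\lambda)+\int_0^dKe^{A\theta}Be^{-\lambda\theta}d\theta$. The identities $(\lambda I-A)\mathbf e(\lambda)=a(\lambda)B$ and $\chi=aq+K\mathbf e$ give $aq_d=\chi-\rho_de^{-\lambda d}$. Hence
$$
H_{D,d}(\lambda)=a(\lambda)q_d(\lambda)+\rho_d(\lambda)e^{-\lambda D}. \tag{8}
$$
So $H_{D,d}$ is the characteristic function of the linearized loop $w=W_d$ when the true delay is $D$. Define
$$
\lambda^*(D)=\max\{\lambda\in\mathbb R:\ H_{D,d}(\lambda)=0\text{ for some }d\in D_0\}. \tag{9}
$$
The maximum exists and is at least $-\underline k$, because $H_{D,D}=\chi$ and $H_{D,d}/\chi\to1$ uniformly as $\lambda\to+\infty$. Every $H_{D,d}$ is positive on $(\lambda^*,\infty)$. Also $\lambda^*\ne0$, since $H_{D,d}(0)=\chi_0$.

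### 3.2 Result on necessity

**Theorem 1.** Under Assumption 1 and for $s\equiv0$, the following properties hold.

1. No $\sigma<\lambda^*(D)$ is achievable. In particular, if $\lambda^*(D)>0$, no controller satisfying (4) is locally exponentially stabilizing.
2. Let $F$ be linear and $\lambda^*(D)>0$. Fix all initial data except $v^{(m-1)}(0)$. If this value is large enough, every admissible input gives $\inf_{t\ge0}e^{-\lambda^*t}\Psi(t)>0$.

Increasing $v^{(m-1)}(0)$ increases $z_N(0)$ and leaves the other barrier values unchanged. It therefore preserves Assumption 2.

*Proof.* Take $\lambda=\lambda^*$ and $d$ with $H_{D,d}(\lambda)=0$. The matrix $[A-\lambda I,\ B]$ has rank $n$, and its kernel is spanned by $[\mathbf e(\lambda)^T,a(\lambda)]^T$. By (8), the row $[Ke^{Ad},\ e^{\lambda D}q_d(\lambda)]$ annihilates this vector. Hence there is a row $Q$ with
$$
Q(A-\lambda I)=Ke^{Ad},\qquad QB=e^{\lambda D}q_d(\lambda).
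$$
Let $\tilde q(x)=(q(x)-q(\lambda))/(x-\lambda)$ and $I_\theta(t)=\int_{t-\theta}^te^{\lambda(t-\theta-\tau)}v(\tau)\,d\tau$. Then
$$
(\partial-\lambda)\tilde q(\partial)v=q(\partial)v-q(\lambda)v,\qquad
(\partial-\lambda)I_\theta=e^{-\lambda\theta}v(t)-v(t-\theta).
$$
Consider the functional
$$
\Xi=Q\xi+e^{\lambda D}q_d(\lambda)I_D+\tilde q(\partial)v-\int_0^dKe^{A\theta}B\,I_\theta\,d\theta,
$$
which satisfies $|\Xi|\le C\Psi$. Apply $\partial-\lambda$ along the linearized plant. The terms in $v(t-D)$ cancel, and the extra terms in $v(t)$ cancel by the definition of $q_d$. What remains is (7). For the nonlinear plant, small $\Psi$ and an admissible input, we therefore have
$$
\dot\Xi-\lambda\Xi=S_d+O(\Psi^2)\ge-C\Psi^2. \tag{10}
$$

**1)** Suppose that $\sigma<\min\{\lambda,0\}$ is achievable. Take $v^{(m-1)}(0)=\vartheta>0$ and all other data zero. Since $\tilde q$ is monic of degree $m-1$, we have $\Xi(0)=\vartheta$. Also $e^{-\lambda t}\Xi(t)\to0$. Integrating (10) gives
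$$
\vartheta\le C\vartheta^2\int_0^\infty e^{(2\sigma-\lambda)t}dt,
$$
which is false for small $\vartheta$.

**2)** For linear $F$, there is no remainder in (10), so $\Xi(t)\ge e^{\lambda t}\Xi(0)$. The coefficient of $v^{(m-1)}(0)$ in $\Xi(0)$ is one. Thus $\Xi(0)>0$ when this value is large. ∎

### 3.3 Evaluation of the criterion

**Proposition 1.** Suppose that all eigenvalues of $A$ are real and lie in $[-\underline k,0]$. Then, for all $D,d>0$ and $\lambda\ge0$,
$$
H_{D,d}(\lambda)>0,\qquad 1+e_1e^{Ad}\mathbf e(\lambda)\big(e^{-\lambda D}-e^{-\lambda d}\big)>0. \tag{11}
$$
In particular, $\lambda^*(D)<0$ for every delay interval.

*Proof.* Let $g=\chi$ or $g=1$, and put $\rho(\lambda)=e_1g(A)e^{Ad}\mathbf e(\lambda)$. Since $e_1A^j\mathbf e(\lambda)=\lambda^j$ for $j<n$, the polynomial $\rho$ is the Hermite interpolant of $g(x)e^{dx}$ at the eigenvalues of $A$.

All derivatives of $g(x)e^{dx}$ are nonnegative on $[-\underline k,\infty)$, and so are its divided differences there. For $\lambda\ge0$, every term of Newton's interpolation formula is therefore nonnegative, including the remainder. Thus $0\le\rho(\lambda)\le g(\lambda)e^{\lambda d}$.

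Both terms of $(g-\rho e^{-\lambda d})+\rho e^{-\lambda D}$ are nonnegative. They cannot both vanish, because $g(\lambda)>0$. ∎

**Proposition 2.** Let $n=1$, $F'(0)=p>0$ and $\underline D\le D/2$. Gains with $\lambda^*(D)<0$ exist if and only if $pD<4\ln2$. In that case all sufficiently large gains work.

*Proof.* Here
$$
H_{D,d}(\lambda)=\chi(\lambda)-\chi(p)e^{pd}\big(e^{-\lambda d}-e^{-\lambda D}\big),
$$
which is positive for $d\ge D$ and $\lambda\ge0$. Let $\Theta$ be the maximum of $e^{pd}(e^{-\lambda d}-e^{-\lambda D})$ over $\lambda\ge0$ and $d\in[\underline D,D]$. For $d=xD$ with $x<1$, the maximum over $\lambda$ is
$$
e^{pDx}(1-x)x^{x/(1-x)}=e^{x(pD-\Phi(x))},\qquad
\Phi(x)=-\frac{\ln x}{1-x}-\frac{\ln(1-x)}x.
$$
The function $-\ln(1-x)/x=\sum_{j\ge0}x^j/(j+1)$ is convex. So $\Phi$ is convex and symmetric about $1/2$, with minimum $4\ln2$. Therefore $\Theta<1$ exactly when $pD<4\ln2$.

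If $\Theta\ge1$, a maximizer has $\lambda<p$. Then $\chi(\lambda)<\chi(p)$, and $H_{D,d}(\lambda)<0$ for all gains. If $\Theta<1$, large gains give $\chi(0)>\Theta\chi(p)$, so every $H_{D,d}$ is positive on $[0,\infty)$. ∎

## 4. Compensated Safe Controller

### 4.1 Control design

Let $\hat D(t)\in D_0$ be any measurable estimate. We apply
$$
w=\max\Big\{W_{\hat D}+\eta,\ \max_{d\in D_0}W_d\Big\},\qquad \gamma=w-W_{\hat D}-\eta\ge0. \tag{12}
$$
The override $\gamma$ drives the linear compensator
$$
\dot\zeta_0=\sigma\zeta_0+\gamma,\qquad
\dot\zeta_j=\sigma\zeta_j+\frac{j\Lambda}L\zeta_{j-1}+\gamma\quad(1\le j\le L),\qquad
\eta=\Lambda\zeta_L. \tag{13}
$$
Its parameters are $\sigma\in(-\underline k,0)$, $\Lambda>0$ and an integer $L\ge1$. Its impulse response and the growth rate of that response are
$$
\pi(t)=\Lambda\Big(1+\frac{\Lambda t}L\Big)^Le^{\sigma t},\qquad
\ell(t)=\frac{\dot\pi(t)}{\pi(t)}=\sigma+\frac\Lambda{1+\Lambda t/L}. \tag{14}
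$$
Thus each override starts a motion whose growth rate slides slowly down the real axis to $\sigma$. This is why only real zeros matter. We write $\Omega=\Psi+|\zeta|$.

With $\eta\equiv0$, the law (12) is the filtered law of [1] with $c_m=\bar c$. The compensator cannot be omitted in general.

**Proposition 3.** Let $n=m=1$, $F(\xi)=5\xi$, $k_1=k_2=1/4$, $D_0=[1,2]$, $\hat D=D=1$ and $s\equiv0$. Then $\lambda^*(D)<0$, but (12) with $\eta\equiv0$ has unbounded solutions from arbitrarily small data satisfying Assumption 2.

*Proof.* See Appendix A. ∎

Rescaling time gives such examples with arbitrarily large gains.

### 4.2 Target system

In this subsection, let $s\equiv0$ and $\hat D\equiv D$. Suppose that $F$ is linear, or that $m=1$ and $\nabla F$ is bounded. In the second case,
$$
\kappa(\xi,v)=\nabla F(\xi)f(\xi,v)+\chi_n(F(\xi)+v)+\sum_{j<n}\chi_j\xi_{j+1}. \tag{15}
$$
In both cases, the right-hand side of the closed loop is Lipschitz on bounded sets and has linear growth. Solutions are therefore global, and $\Omega(t)+\gamma(t)\le C\Omega(0)$ on every fixed bounded time interval.

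A segment $\phi\in C^{N-1}([-\overline D,0])$ determines a plant state through $\xi=\boldsymbol\phi(-D)$ and $v=\phi^{(n)}-F(\boldsymbol\phi)$. For this state, $P_D=\boldsymbol\phi(0)$. Put
$$
\mathcal N_d(\phi)=\kappa(P_d,\nu)-\kappa(P_D,\nu).
$$
This functional vanishes on constant segments, is Lipschitz on bounded sets, and satisfies $|\mathcal N_d(\phi)|\le C\|\phi\|$. The bounds are uniform in $D,d$. By (5) and (12),
$$
\chi(\partial)z=\gamma+\eta\quad(t\ge0),\qquad
\gamma(t)=\max_{d\in D_0}\big[-\eta(t)-\mathcal N_d(z[t])\big]_+\quad(t\ge\overline D). \tag{16}
$$
For linear $F$, we have
$$
P_d=\boldsymbol\phi(0)+e^{Ad}\big(\boldsymbol\phi(-D)-\boldsymbol\phi(-d)\big),\qquad
\mathcal N_d(\phi)=Ke^{Ad}\big(\boldsymbol\phi(-D)-\boldsymbol\phi(-d)\big). \tag{17}
$$
Define the segments $E_\lambda(\theta)=e^{\lambda\theta}/\chi(\lambda)$ for $\lambda>-\underline k$. Then (17) gives
$$
1+\mathcal N_d(E_\lambda)=H_{D,d}(\lambda)/\chi(\lambda). \tag{18}
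$$

Let $h$ be the impulse response of $1/\chi$, extended by zero to negative times. Split the signals into free and forced parts:
$$
\eta=\eta^0+r,\qquad z=z^0+z^\gamma,\qquad r=\pi*\gamma\ge0,\qquad z^\gamma=h*(\gamma+r).
$$
The variables $\zeta,z,\dots,z^{(N-1)}$ obey a linear ODE driven by $\gamma$, with eigenvalues $\sigma$ and $-k_i$. Hence, for every $\sigma_1\in(\sigma,0)$,
$$
|\eta^0(t)|+\|z^0[t]\|\le Ce^{\sigma_1t}\Omega(0),\qquad t\ge\overline D. \tag{19}
$$
Moreover, $\Psi(t)\le C\|z[t]\|$ for $t\ge\overline D$. Consequently,
$$
\gamma(t)\le Ce^{\sigma_1t}\Omega(0)\ \ (t\ge\overline D)
\quad\Longrightarrow\quad
\Omega(t)\le Ce^{\sigma_1t}\Omega(0)\ \ (t\ge0). \tag{20}
$$

### 4.3 Selection of design parameters

Let $J\subset D_0$ be a compact set of possible true delays on which $\lambda^*<0$. By compactness of the zero set in (9), $\lambda^*$ attains its maximum on $J$. Choose $\sigma$ with $\max_J\lambda^*<\sigma<0$, and put
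$$
c=\inf_{D\in J,\ d\in D_0,\ \lambda\ge\sigma}\frac{H_{D,d}(\lambda)}{\chi(\lambda)}>0,\qquad
C_0=2\sqrt n\max_{d\in D_0}|Ke^{Ad}|.
$$
The number $C_0$ bounds the norm of the linear functional $\mathcal N_d$ in (17). Since $\sigma>-\underline k$, there are $M,\alpha>0$ with
$$
|h^{(j)}(t+\theta)|\le Me^{(\sigma-\alpha)t},\qquad t\ge0,\quad\theta\in[-\overline D,0],\quad j<N. \tag{21}
$$
Choose $\Lambda$ and $L$ so large that $C_0\epsilon_1\le c$, where
$$
\epsilon_1=M\Big(\frac2\Lambda+\frac1{\alpha L}\Big). \tag{22}
$$
The same compensator serves all $D\in J$.

### 4.4 Result with the compensated control

Let $\bar s=\sup_{t\ge0}|\chi(\partial)s(t)|$.

**Theorem 2.** Let Assumption 1 hold, select the parameters as in Section 4.3, and let $\sigma'\in(\sigma,0)$. There are $\varepsilon,R,C>0$ such that the loop (2), (12), (13) has the following properties.

1. For every $D\in D_0$ and every estimate, Assumption 2 implies $y_1\ge s$ as long as the solution and the predictors exist.
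2. If $D\in J$, $|\hat D(t)-D|\le\varepsilon$ for all $t$, and $\Omega(0)+\bar s\le R$, then the solution is global and
$$
\Omega(t)\le Ce^{\sigma't}\Omega(0)+C\bar s. \tag{23}
$$
3. If $F$ is linear, solutions are global for every estimate, and property 2 holds without the restriction by $R$.

Taking $J=\{D\}$ and $\zeta(0)=0$ shows that every exponent in $(\lambda^*(D),0)$ is achievable. With Theorem 1, *local exponential stabilization through the filter is possible if and only if $\lambda^*(D)<0$, and $\lambda^*(D)$ is then the infimum of the achievable exponents.*

The proof uses two lemmas. The first says that the forced response is close to a positive mixture of real exponentials, whatever the nonnegative override is.

**Lemma 1.** Assume (21), and let $t\ge\overline D$. If $r(t)=0$, then $z^\gamma[t]=0$. Otherwise, let $\mu_t$ be the image of the probability measure $\pi(t-\tau)\gamma(\tau)\,d\tau/r(t)$ on $[0,t]$ under $\tau\mapsto\ell(t-\tau)$. Then $\mu_t$ is supported in $(\sigma,\infty)$, and
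$$
\Big\|z^\gamma[t]-r(t)\int E_\lambda\,d\mu_t(\lambda)\Big\|\le\epsilon_1r(t). \tag{24}
$$

*Proof.* See Appendix B. ∎

The second is a standard robustness property of exponential stability.

**Lemma 2.** Consider a time-invariant loop whose right-hand side is Lipschitz on bounded sets in the norm $\Omega$. Suppose that all its solutions satisfy $\Omega(t)\le C_1e^{\sigma_1t}\Omega(0)$, with $\sigma_1<0$.

For $\sigma_2\in(\sigma_1,0)$ and $R>0$, there are $\varepsilon_0,C>0$ with the following property. Perturb the right-hand side by a term bounded by $\varepsilon_0\Omega+\varsigma$ wherever $\Omega\le(C_1+1)R$, where $0\le\varsigma\le\varepsilon_0R$. Then $\Omega(0)\le R$ implies
$$
\Omega(t)\le Ce^{\sigma_2t}\Omega(0)+C\varsigma,\qquad t\ge0.
$$
If the unperturbed right-hand side is globally Lipschitz, $\varepsilon_0$ and $C$ do not depend on $R$.

*Proof.* See Appendix C. ∎

*Proof of Theorem 2.* **1)** The input (12) satisfies (4), so the argument after (5) applies.

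**2)** First take the linearized plant with $\hat D\equiv D$ and $s\equiv0$. By (18) and Lemma 1,
$$
r(t)+\mathcal N_d(z^\gamma[t])\ge(c-C_0\epsilon_1)\,r(t)\ge0,\qquad d\in D_0,\quad t\ge\overline D. \tag{25}
$$
Thus past overrides never add to the present one. Substitution in (16) gives
$$
\gamma(t)\le|\eta^0(t)|+C_0\|z^0[t]\|.
$$
By (19) and (20), this loop is globally exponentially stable with any exponent $\sigma_1\in(\sigma,\sigma')$. It is also globally Lipschitz.

The linear predictor satisfies $|P_{\hat D}-P_D|\le C|\hat D-D|\Psi$. A maximum changes by at most the largest change of its arguments. Hence, for small $\Omega$, the actual right-hand side differs from that of the loop just studied by at most
$$
C\big(|\hat D-D|+\Omega\big)\Omega+C\bar s. \tag{26}
$$
Lemma 2 with a sufficiently small radius gives (23), after decreasing $R$ if necessary. All constants are uniform over $J$.

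**3)** For linear $F$, the loop is globally Lipschitz for every estimate. The bound (26) holds everywhere, without the quadratic term. Lemma 2 then applies with an arbitrarily large radius. ∎

**Remark 2.** For a moving target, Theorem 2 gives a bounded error and not the exact tracking of [1]. Indeed, if $F$ is linear and $s$ is sinusoidal, every $S_d$ is a sinusoid along $y_1\equiv s$. Exact tracking then violates (4) unless all these sinusoids vanish.

### 4.5 Global result for nonlinear plants

**Assumption 3.** We have $m=1$ and $F(\xi)=F_\infty\xi+G(\xi)$, where:

- $\nabla G$ is bounded, and $G(\xi)=o(|\xi|)$ as $|\xi|\to\infty$;
- $\nabla G(\xi)\to0$ as $\xi_1\to+\infty$, uniformly in the other coordinates;
- the poles of the linear plant defined by $F_\infty$ are real and lie in $[-\underline k,0]$.

Examples are any multiple of $\tanh\xi_1$ and any compactly supported $F$ with $F(0)=0$. In particular, the linearization at the origin is arbitrary.

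**Theorem 3.** Let Assumptions 1 and 3 hold, and let $s\equiv0$. Let $J\subset D_0$ be compact, possibly empty, with $\lambda^*<0$ on $J$. There is one choice of $\sigma,\Lambda,L$ for which the loop (2), (12), (13) has the following properties.

1. Let $D\in D_0$, $\hat D\equiv D$ and $\zeta(0)=0$. For every initial plant state, $\gamma$ vanishes after a finite time, and $\Omega$ then decays exponentially.
2. Let $D\in J$ and $\hat D\equiv D$. Then $\Omega(t)\le Ce^{\sigma t/2}\Omega(0)$ for all initial states.
3. For every $R'>0$, there are $\varepsilon,C>0$ such that $D\in J$, $\Omega(0)\le R'$ and $\sup_t|\hat D(t)-D|\le\varepsilon$ imply $\Omega(t)\le Ce^{\sigma t/4}\Omega(0)$.

For this class, *global exponential stabilization through the filter is therefore possible if and only if $\lambda^*(D)<0$.* If $\lambda^*(D)>0$, the solutions in property 1 still converge, but Theorem 1 excludes a uniform exponential bound.

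Inequality (25) can now fail at intermediate amplitudes. The next lemma identifies three regions where a substitute holds. Set $E_\infty=0$, so that $\lambda\mapsto E_\lambda$ is continuous on $(-\underline k,\infty]$. Let $\mathcal M_\sigma$ be the set of mixtures $\int E_\lambda\,d\mu$, where $\mu$ is a probability measure on $[\sigma,\infty]$.

**Lemma 3.** Under the hypotheses of Theorem 3, there are $\sigma_0\in(-\underline k/2,0)$, $\delta\in(0,1)$ and $0<r_0<R$ with the following property. If $D,d\in D_0$ and $\operatorname{dist}(\phi,\mathcal M_{\sigma_0})\le\delta$, then
$$
\mathcal N_d(r\phi)\ge-(1-\delta)r \tag{27}
$$
in each of these cases:

- (i) $r\ge R$;
- (ii) $0<r\le r_0$ and $D\in J$;
- (iii) $0<r\le R$ and $\|\phi-E_0\|\le\delta$.

*Proof.* See Appendix D. ∎

The idea is that persistent overrides push the state up into region (i), where they stop. The state then descends slowly through region (iii).

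*Proof of Theorem 3.* We choose the parameters in the following order.

- Choose $\lambda_0\in(0,|\sigma_0|)$ with $\|E_\lambda-E_0\|\le\delta/8$ for $|\lambda|\le\lambda_0$.
- Choose $\delta_1\in(0,1)$ with $\delta_1\sup_{\lambda\ge0}\|E_\lambda-E_0\|\le\delta/8$.
- Take $M,\alpha$ satisfying (21) for $\sigma_0$, and hence for every larger $\sigma$. Choose $\Lambda,L$ with $\epsilon_1\le\delta/4$.
- Put $T_0=L/\lambda_0$. Choose $T_1>0$ with $\big(1+T_1/(T_0+L/\Lambda)\big)^L\ge4/\delta_1$.
- Choose $\sigma\in(-\lambda_0,0)$ with $e^{\sigma(T_0+T_1)}\ge1/2$.

Extend $\gamma$ by zero to negative times. The contribution of recent overrides to $r(t)$ is
$$
r_{\rm new}(t)=\int_{t-T_0}^t\pi(t-\tau)\gamma(\tau)\,d\tau.
$$
Let $\omega(t)$ be an upper bound for $|\eta^0(t)|+\|z^0[t]\|$, specified below. Call $t\ge\overline D$ *critical* if $\gamma(t)>0$ and $\omega(t)<\delta r(t)/2$. By (16) and Lemma 1, $\gamma\le C(\omega+r)$. Hence
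$$
\gamma(t)\le C_2\,\omega(t)\qquad\text{at all noncritical times }t\ge\overline D. \tag{28}
$$

Let $t$ be critical, and put $\phi=z[t]/r(t)$. By Lemma 1, $\phi$ is within $3\delta/4$ of $\int E_\lambda\,d\mu_t$. Since $\gamma(t)>0$, equation (16) gives a $d$ with
$$
\mathcal N_d(r\phi)<-\eta\le-(1-\delta)r.
$$
None of the cases of Lemma 3 can therefore hold. In particular, $r(t)<R$ and $\|\int(E_\lambda-E_0)\,d\mu_t\|>\delta/4$. The latter forces $\mu_t((\lambda_0,\infty))\ge\delta_1$. Also, $\ell(\tau)>\lambda_0$ implies $\tau<T_0$. At every critical time we thus have
$$
r(t)<R,\qquad r_{\rm new}(t)\ge\delta_1r(t),\qquad\text{and }r(t)>r_0\text{ if }D\in J. \tag{29}
$$

For $\theta\in[0,T_0]$ and $\tau\in[T_1,T_1+T_0]$, our parameters give
$$
\frac{\pi(\theta+\tau)}{\pi(\theta)}=e^{\sigma\tau}\Big(1+\frac\tau{\theta+L/\Lambda}\Big)^L\ge\frac2{\delta_1}.
$$
Since $\gamma\ge0$, a critical time $t$ therefore satisfies
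$$
r(t+\tau)\ge2r(t),\qquad\tau\in[T_1,T_1+T_0]. \tag{30}
$$

Given $t_0\ge\overline D$, examine the interval $[t_0,t_0+T_0]$. If it contains a critical time $t$, examine $[t+T_1,t+T_1+T_0]$ next, and continue in this way. The value of $r$ at these critical times doubles at each step and stays below $R$. The procedure must stop at an interval
$$
[t_1-T_0,t_1]\subset[t_0,\infty)\quad\text{with no critical time}. \tag{31}
$$
If $D\in J$, it meets at most $1+\log_2(R/r_0)$ critical times. Then $t_1\le t_0+T_2$ for a fixed $T_2$.

**1)** Here $\eta^0=0$, so we can take $\omega(t)=C\Psi(0)e^{-\underline kt/2}$. If $\gamma\equiv0$, there is nothing to prove. Otherwise $e^{-\sigma t}r(t)$ is nondecreasing and eventually positive. Since $\sigma>-\underline k/2$, we can choose $t_0$ such that $\omega<\delta r/2$ on $[t_0,\infty)$. On this half-line, $\gamma$ vanishes at every noncritical time.

Suppose that there are critical times after $t_1$, and let $t_2$ be their infimum. By (29) and continuity, $r_{\rm new}(t_2)\ge\delta_1r(t_2)>0$. But $\gamma=0$ on $[t_2-T_0,t_2)$ by (31), so $r_{\rm new}(t_2)=0$. This is a contradiction.

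Thus $\gamma=0$ after $t_1$, and exponential decay follows from (13) and (16).

**2)** Take $\omega(t)=C\Omega(0)e^{\sigma t/2}$, as allowed by (19). Fix $\omega_0>0$ with
$$
C_2\,\omega_0\int_0^{T_0}\pi(\tau)\,d\tau<\delta_1r_0.
$$
Let $t_0$ be the first time in $[\overline D,\infty)$ at which $\omega\le\omega_0$.

If there were critical times after $t_1$, their infimum $t_2$ would satisfy $r_{\rm new}(t_2)\ge\delta_1r_0$ by (29). But (28) and (31) give $r_{\rm new}(t_2)<\delta_1r_0$. So every critical time is at most $t_0+T_2$.

If $t_0=\overline D$, the critical times lie in a fixed bounded interval, where $\gamma\le C\Omega(0)$. If $t_0>\overline D$, then $\omega\ge\omega_0e^{\sigma T_2/2}$ at every critical time, while $\gamma\le CR$ there. In both cases, $\gamma\le C\omega$ at critical times.

Together with (28), this gives $\gamma(t)\le C\Omega(0)e^{\sigma t/2}$ for all $t\ge\overline D$. Now apply (20).

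**3)** Since $f$ is globally Lipschitz, (3) gives $|P_{\hat D}-P_D|\le C|\hat D-D|\Psi$. On bounded sets, the estimation error therefore perturbs the loop by at most $C|\hat D-D|\Omega$. Property 2 and Lemma 2 complete the proof. ∎

## 5. Application in Safe Vehicle Following

### 5.1 Physical model

Consider one follower whose leader's trajectory is known $\overline D$ time units ahead. In [1, Sec. 5], $y_1$ and $y_2$ are the negatives of the follower's position and speed, and
$$
\dot y_1=y_2,\qquad \dot y_2=\frac{-5y_2+0.25y_2^2}4+v(t-D).
$$
The motor is a first-order nonlinear actuator. The delay interval is $D_0=[0.2,4]$, and the gains give
$$
\chi(\lambda)=(\lambda+3)(\lambda+2)^2=\lambda^3+7\lambda^2+16\lambda+12.
$$
Pass to a frame moving at a cruising speed $V\ge0$, and subtract the constant input that balances the drag. This leaves (4) unchanged, and $s$ becomes the leader's deviation from cruising. The linearization has poles $0$ and $-\beta$, where $\beta=1.25+V/8$.

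### 5.2 Verification of the criterion

For any cubic $\chi$ as in Section 2, $\lambda\ge0$ and $0\le\rho\le\chi_1+\chi_0d$, we have
$$
\chi_0+\rho\lambda\le(\chi_0+\chi_1\lambda)(1+\lambda d)\le(\chi_0+\chi_1\lambda)e^{\lambda d}.
$$
If also $|\vartheta|\le\chi_2$, it follows that
$$
\chi(\lambda)+\vartheta\lambda^2+(\chi_0+\rho\lambda)\big(e^{-\lambda D}-e^{-\lambda d}\big)\ge\lambda^3+\chi_0e^{-\lambda D}>0. \tag{32}
$$

For the vehicle, interpolation at the two poles gives
$$
\rho_d(\lambda)=12+\rho\lambda,\qquad \rho=\frac{12-\chi(-\beta)e^{-\beta d}}\beta.
$$
There are three cases.

- If $\beta\le2$, Proposition 1 applies.
- If $2<\beta\le3$, then $0\le\chi(-\beta)\le1$, so $0\le\rho\le6$.
- If $\beta>3$, then $0\le\rho\le4+(\beta-2)^2e^{-0.2\beta}\le4+100e^{-2.4}<16$.

In the last two cases, (32) applies with $\vartheta=0$. Hence $\lambda^*(D)<0$ for every cruising speed and every $D\in[0.2,4]$. At each speed, Theorem 2 applies with $J=D_0$ and the unchanged gains of [1].

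### 5.3 Global result for drag of bounded slope

The conclusion for quadratic drag is local. It becomes global for drag laws whose slope is suitably bounded.

**Proposition 4.** Let $n=2$, $m=1$ and $s\equiv0$. Suppose that $F$ depends only on $\xi_2$, and that $-\bar\beta\le F'\le0$ with $\bar\beta\le\chi_1/\chi_2$. Then properties 2 and 3 of Theorem 3 hold with $J=D_0$ for a suitable compensator (13).

*Proof.* Fix a segment $\phi$, and put $\Delta=\boldsymbol\phi(-D)-\boldsymbol\phi(-d)$. The vectors $P_d$ and $P_D$ are the endpoints of two solutions with the same input over a time $d$, with initial difference $\Delta$. Since $F'\le0$,
$$
P_d-P_D=[\Delta_1+\tau\Delta_2,\ \varrho\Delta_2]^T,\qquad 0<\tau\le d,\quad0<\varrho\le1.
$$
By (15) and the mean value theorem, there are $\beta_1,\beta_2,\beta_3\in[0,\bar\beta]$ with
$$
\mathcal N_d(\phi)=\chi_0\Delta_1+\rho\Delta_2+\vartheta\ddot\phi(0), \tag{33}
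$$
where
$$
\rho=\chi_0\tau+\big(\chi_1-\beta_1(\chi_2-\beta_2)\big)\varrho,\qquad \vartheta=\beta_3-\beta_2.
$$
Since $\bar\beta\le\chi_1/\chi_2\le\chi_2$, these coefficients lie in the ranges required for (32).

With its coefficients frozen, (33) is a linear functional of $\phi$, and these functionals have a common norm bound $C_0$. One plus the value of such a functional at $E_\lambda$ equals the left side of (32) divided by $\chi(\lambda)$. By compactness, there are $\sigma\in(-\underline k,0)$ and $c>0$ such that this ratio is at least $c$ for all $\lambda\ge\sigma$, all allowed coefficients and all $D,d\in D_0$.

Choose $\Lambda,L$ with $C_0\epsilon_1\le c$, and let $\hat D\equiv D$. For each $t\ge\overline D$ and $d$, freeze the coefficients at $\phi=z[t]$. Inequality (25) holds for this linear functional, so
$$
\gamma(t)\le|\eta^0(t)|+C_0\|z^0[t]\|.
$$
Property 2 follows from (19) and (20). Property 3 follows from Lemma 2, as before. ∎

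## 6. Conclusion and Future Work

The worst-case delay filter of [1] is compatible with local exponential stability exactly when no linearized mismatched predictor loop has a nonnegative real pole. A linear compensator then approaches the optimal decay rate, and safety no longer depends on the identifier. The criterion is also global for a linear post-delay subsystem and under Assumption 3.

We have not optimized the compensator order or the transient constant, both of which may be large, and we report no simulations. Future work includes measurement errors, evaluation of (4) on a finite grid, and strings of followers with limited preview.

## Appendix A. Proof of Proposition 3

Here $\rho_d=\chi(5)e^{5d}>4000$. For $d\ge1$ and $\lambda\ge0$, we have $H_{1,d}(\lambda)\ge\chi(\lambda)>0$, so $\lambda^*<0$.

Start at $y_1(0)=1$ with $v\equiv-5$ on $[-2,0]$. These data satisfy Assumption 2. Setting $z\equiv1$ on $[-2,0]$, the loop is
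$$
(\partial+\tfrac14)^2z=\gamma,\qquad
\gamma(t)=\max_{1\le d\le2}\rho_d\big(z(t-d)-z(t-1)\big),\qquad t\ge0.
$$
Call $t_0$ a *peak* if $z(t_0)>0$, $\dot z(t_0)=0$, and $z$ is nondecreasing on $[t_0-2,t_0]$. Time zero is a peak. By homogeneity, normalize a given peak to $z(t_0)=1$.

For $\theta\in[0,1]$, we have $\gamma(t_0+\theta)=0$, so $z(t_0+\theta)=(1+\theta/4)e^{-\theta/4}$. Taking $d=1+\theta$ gives
$$
\gamma(t_0+1+\theta)\ge4000\big(1-z(t_0+\theta)\big)\ge4000e^{-1/4}\frac{\theta^2}{32}\ge96\theta^2.
$$
Therefore
$$
z(t_0+2)\ge96e^{-1/4}\int_0^1(1-\theta)\theta^2d\theta>6.
$$

Put $\Gamma=\int_0^1e^{-(1-\theta)/4}\gamma(t_0+1+\theta)\,d\theta>1$, and recall that $z_2=\dot z+z/4>0$. At time $t_0+2$ we have $z\le1+\Gamma$ and $z_2\ge\Gamma$. Thus $u=z/z_2$ is less than $2$ there. Moreover,
$$
\dot u=1-z\gamma/z_2^2\le1,\qquad \dot z=z_2(1-u/4).
$$
So $z$ increases for at least two more time units.

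It cannot increase forever, since then $\gamma$ would eventually vanish and $z$ would tend to zero. The next zero of $\dot z$ is therefore a peak of height greater than $6$. By induction, $z$ is unbounded. The initial data can be scaled by any positive factor. ∎

## Appendix B. Proof of Lemma 1

If $r(t)=0$, then $\gamma=0$ almost everywhere on $[0,t]$, so $z^\gamma[t]=0$.

Otherwise, fix $j<N$ and $\theta\in[-\overline D,0]$, and put $g(\tau)=h^{(j)}(\tau+\theta)$. Its Laplace transform is $\hat g(\lambda)=E_\lambda^{(j)}(\theta)$, and
$$
(z^\gamma)^{(j)}(t+\theta)=\big((g+g*\pi)*\gamma\big)(t).
$$
Since $\gamma\ge0$, it suffices to show that
$$
\Big|\frac{g(t)+(g*\pi)(t)}{\pi(t)}-\hat g(\ell(t))\Big|\le\epsilon_1,\qquad t\ge0. \tag{34}
$$

Put $u=\ell(t)-\sigma$, so that $1/u=1/\Lambda+t/L$. For $0\le\tau\le t$,
$$
\pi(t-\tau)/\pi(t)=e^{-\sigma\tau}(1-u\tau/L)^L.
$$
For $0\le x\le L$, Bernoulli's inequality gives
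$$
1\ge e^x(1-x/L)^L\ge(1-x^2/L^2)^L\ge1-x^2/L.
$$
Hence $0\le e^{-x}-(1-x/L)^L\le x^2e^{-x}/L\le4e^{-2}/L$. Together with (21), this yields
$$
\frac{|g(t)|}{\pi(t)}\le\frac M\Lambda,\qquad
\Big|\frac{(g*\pi)(t)}{\pi(t)}-\int_0^tg(\tau)e^{-\ell(t)\tau}d\tau\Big|\le\frac{4M}{e^2\alpha L}.
$$
The remaining tail satisfies
$$
\int_t^\infty|g(\tau)|e^{-\ell(t)\tau}d\tau\le\frac{Me^{-\alpha t}}u\le\frac M\Lambda+\frac M{e\alpha L}.
$$
Since $4e^{-2}+e^{-1}<1$, the sum of these three bounds proves (34). ∎

## Appendix C. Proof of Lemma 2

Choose $T>0$ with $C_1e^{\sigma_1T}\le\vartheta/2$, where $\vartheta=e^{\sigma_2T}<1$. Compare the perturbed and unperturbed solutions with the same initial state, and assume $\varepsilon_0\le1$.

As long as the perturbed solution stays in $\Omega\le(C_1+1)R$, Gronwall's inequality bounds their distance on $[0,T]$ by $\Gamma(\varepsilon_0\Omega(0)+\varsigma)$. Here $\Gamma$ depends only on $T$, $C_1$ and the Lipschitz constant on that ball.

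Choose $\varepsilon_0$ with $\Gamma\varepsilon_0\le\min\{\vartheta/2,1-\vartheta\}$. The distance is then less than $R$, so the solution cannot leave the ball. Moreover,
$$
\Omega(T)\le\vartheta\,\Omega(0)+\Gamma\varsigma\le R.
$$
Iteration over intervals of length $T$ proves the estimate. In the globally Lipschitz case, $\Gamma$ does not depend on $R$. ∎

## Appendix D. Proof of Lemma 3

Decreasing $\delta$ or $|\sigma_0|$ preserves each assertion, so the cases can be treated in turn.

**(i)** Suppose that no constants work. Then there are $r_j\to\infty$, $\delta_j\to0$, $\sigma_j\to0$, delays $D_j,d_j$, and segments $\phi_j$ within $\delta_j$ of $\mathcal M_{\sigma_j}$, such that
$$
\mathcal N_{d_j}(r_j\phi_j)/r_j<-1+\delta_j. \tag{35}
$$
Probability measures on a compact interval are weakly compact. Along a subsequence, $D_j\to D$, $d_j\to d$ and $\phi_j\to\phi=\int E_\lambda\,d\mu$, where $\mu$ is a probability measure on $[0,\infty]$.

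If $\mu$ is concentrated at $\infty$, then $\phi=0$. By linear growth of $\mathcal N_d$, the left side of (35) tends to zero, a contradiction.

Otherwise, consider the fields $f(r_j\xi,r_jv)/r_j$. They are uniformly Lipschitz and converge on bounded sets to the linear field defined by $F_\infty$. By continuous dependence in (3), the vectors $P_{d_j}/r_j$ and $P_{D_j}/r_j$ converge to the predictors (17) of this linear plant at $\phi$. Their first components are positive, by integrating the second inequality in (11) against $d\mu/\chi$.

Thus $\nabla F$ tends to $F_\infty$ at both predictors. Let $H^\infty$ denote (6) for the limiting linear plant. By (15) and (18), the left side of (35) tends to
$$
\int\frac{H^\infty_{D,d}(\lambda)}{\chi(\lambda)}\,d\mu(\lambda)-1,
$$
where the integrand equals one at $\infty$. By Proposition 1, this limit exceeds $-1$, a contradiction.

**(ii)** Repeat the argument with $r_j\to0$ and $D_j\in J$. By smoothness at the origin, the left side of (35) tends to $\int(H_{D,d}/\chi)\,d\mu-1$. This exceeds $-1$, because $D\in J$ and so $\lambda^*(D)<0$.

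**(iii)** Fix $R$ from (i). The segment $rE_0$ is constant, so $\mathcal N_d(rE_0)=0$. Lipschitz continuity on bounded sets gives $|\mathcal N_d(r\phi)|\le C_Rr\delta$ whenever $r\le R$ and $\|\phi-E_0\|\le\delta\le1$. Decrease $\delta$ until $C_R\delta\le1-\delta$. ∎
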